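# Minimax oracle inequalities for online Quantile Super Learning over the whole simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online Quantile Super Learner combines $K$ forecasting algorithms using the weights that minimize past quantile loss. Its existing guarantee covers a grid of polynomially many weights and has a remainder slower than $t^{-1/2}$ after $t$ time steps. We prove an oracle inequality with leading constant one for the learner that optimizes over all convex weights, under arbitrary temporal dependence. The remainder is explicit in $t$, $K$, the margin exponent and the excess risk of the oracle. For a time series with bounded conditional densities and $K\ge4$, we show that this remainder is minimax optimal up to a constant in every regime. A counterpart of the upper bound holds for cross-validation with independent data.

## 1 Introduction

Forecasters often have several estimators of a conditional quantile and no prior reason to prefer one. The Quantile Super Learner (QSL) of Susmann and Chambaz (2023) averages them, with weights chosen to minimize an out-of-sample quantile loss. Their main result concerns sequential data. Under stationarity and margin assumptions, selecting among $M$ candidates costs at most $O(\log(M\log t)/\sqrt t)$ in expected risk relative to the best one. This is the order given by their proof; their statement takes $M$ polynomial in $t$ and omits it from the bound.

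Convex weights enter that result through a grid of polynomial size. Such a grid approximates the simplex to accuracy $t^{-1/2}$ only when the number $K$ of algorithms stays bounded. Moreover, the remainder does not improve when the library is accurate.

We analyze the QSL over the whole simplex and determine the optimal remainder. To describe it, consider a single time series with margin exponent $\beta\in[0,1]$, and put

$$
\omega(v)=\begin{cases}\sqrt{Kv\log(e/(Kv))/t}, & Kv\le 1,\\[2pt] \sqrt{\log(eKv)/t}, & Kv\ge 1.\end{cases}
$$

Let $r$ solve $r=\omega(r^\beta)$, and suppose that the best convex combination has excess risk at most $a\le1$. If the outcome has a bounded conditional density, the remainder of the QSL is at most a constant times

$$\omega\big(\max\{a,r\}^\beta\big),$$

and no rule for choosing the weights does better. Our upper bounds have three notable consequences.

- With a bounded density, and with no margin or stationarity assumption, the remainder against the *best convex combination* is $O(\sqrt{\log K/t})$.
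- Under the assumptions of Susmann and Chambaz alone, with $K$ fixed, the remainder is $o(t^{-1/2})$ whenever $a\to0$.
- If the conditional density is bounded below and $K\le\sqrt t$, the remainder is $O(K\log(et/K^2)/t)$, however inaccurate the library is. The logarithm cannot be removed.

**Prior Work.** Oracle inequalities for online Super Learning with finite libraries are due to Benkeser et al. (2018) and Ecoto et al. (2021). The latter is the closest earlier result. After tuning its free parameter, it gives our finite-library bound for a single series up to an iterated logarithm. Applied to a grid, it also gives our rate $r$ when $K$ is fixed. Our main contributions are the bound for growing $K$ and the matching lower bound.

For independent data, Tsybakov (2003) found the optimal rate of convex aggregation under squared loss, and Lecué (2013) showed that empirical risk minimization attains it. Lecué (2007) obtained optimal remainders depending on the oracle's excess risk in classification.

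For nonsmooth losses, the usual argument with independent data relies on the contraction principle. Its sequential version loses logarithmic factors (Rakhlin et al., 2015), and some loss is unavoidable in general (*On Contraction of Sequential and Offset Rademacher Complexities*, 2026). Sequential chaining (Block et al., 2021) gives $\log^{3/2}(t)/\sqrt t$ for the simplex when $K$ is polynomial in $t$.

Algorithms with time-varying weights have regret bounds of related forms (Gerchinovitz and Yu, 2014; Wintenberger, 2017; Gaillard and Wintenberger, 2018). Those bounds do not apply to the empirical risk minimizer.

Our proofs borrow several ideas. The upper bound combines Maurey's sampling argument (Pisier, 1981) with the antithetic differences of multilevel Monte Carlo, whose small variance for piecewise linear functions was observed by Bujok et al. (2015). We handle dependence between locations by the coloring argument of Janson (2004). In the lower bound, covariates are chosen so that a Bayesian mixture cannot be distinguished from a null law. This idea comes from Lattimore (2023), who studied Gaussian linear regression in continuous time.

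**Outline.** Section 2 states the upper and lower bounds for sequential data. Section 3 treats independent data, and Section 4 discusses the scope of the results. All proofs are in the appendix.

## 2 Sequential setting

At each time $\tau\ge1$ we observe $O_{j,\tau}=(X_{j,\tau},Y_{j,\tau})$ at every location $j$ of a finite set $\mathcal J$. Let $F_\tau$ be the $\sigma$-field generated by the observations up to time $\tau$. Conditional expectations are taken under fixed regular conditional laws. For $\alpha\in(0,1)$, the quantile loss of a prediction $z$ is $\rho(Y-z)$, where

$$\rho(y)=\tfrac12|y|+(\alpha-\tfrac12)y .$$

We have $K$ algorithms, each trained on the past. Their predictions at $X_{j,\tau}$ form a vector $Z_{j,\tau}\in\mathbb R^K$. Let $\psi^*_{j,\tau}(X_{j,\tau})$ be a conditional $\alpha$-quantile of $Y_{j,\tau}$ given $X_{j,\tau}$ and $F_{\tau-1}$. It may vary with the location, the time and the past. The following assumptions are required almost surely for all $(j,\tau)$, and we drop these indices when possible.

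**Assumption C1 (Boundedness).** $|Y|\le1$ and $Z\in[-1,1]^K$.

**Assumption C2 (Margin).** There are $\beta\in[0,1]$ and $\nu\ge1$ such that every measurable $\psi$ with values in $[-1,1]$ satisfies

$$
\mathbb E\big[(\psi-\psi^*)^2(X)\mid F_{\tau-1}\big]\le\nu\,\Big(\mathbb E\big[\rho(Y-\psi(X))-\rho(Y-\psi^*(X))\mid F_{\tau-1}\big]\Big)^\beta .
$$

**Assumption C3 (Density).** Given $X$ and $F_{\tau-1}$, the outcome $Y$ has a density bounded by $D$. The value $D=\infty$ means that nothing is required.

**Assumption C4 (Locations).** The set $\mathcal J$ can be split into $\chi$ groups such that, given $F_{\tau-1}$, the observations at time $\tau$ within each group are independent.

We call $N:=t|\mathcal J|/\chi$ the effective sample size. Any other bound in C1 can be reduced to one by rescaling. Under C1, the remaining assumptions always hold with $\beta=0$, $\nu=4$, $D=\infty$ and $\chi=|\mathcal J|$, where $0^0=1$. In particular, $N=t$ is always allowed.

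Susmann and Chambaz assume that the conditional laws have quantiles of $p$-average type $q$, with a uniform constant $\Gamma$. For such laws, Steinwart and Christmann (2011, Theorem 2.7) bound the $L^{pq/(p+1)}$ norm of $\psi-\psi^*$ by $2^{1-1/q}(q\Gamma)^{1/q}$ times the $q$th root of the excess risk. Since $|\psi-\psi^*|\le2$, this implies C2 with $\beta=\min\{2/q,\,p/(p+1)\}$.

### 2.1 Super Learner

By an *array* we mean a family $g=(g_{j,\tau})$ in which $g_{j,\tau}$ is a measurable function of $O_{j,\tau}$ and the observations before time $\tau$. Write

$$
\widehat Pg=\frac1{t|\mathcal J|}\sum_{\tau\le t}\sum_{j}g_{j,\tau},\qquad
\widetilde Pg=\frac1{t|\mathcal J|}\sum_{\tau\le t}\sum_{j}\mathbb E[g_{j,\tau}\mid F_{\tau-1}].
$$

Let $\Pi$ be the simplex in $\mathbb R^K$, and let $\ell_\pi=\rho(Y-\pi\cdot Z)$. The empirical and oracle risks of Susmann and Chambaz are $\widehat P\ell_\pi$ and $\widetilde P\ell_\pi$. The excess risk is

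$$\mathcal E_t(\pi):=\widetilde P\ell_\pi-\widetilde P\rho(Y-\psi^*(X))\in[0,2].$$

Given a set of weights $\Pi_0\subset\Pi$, the QSL, the oracle and the oracle's excess risk are

$$
\widehat\pi_t\in\arg\min_{\pi\in\Pi_0}\widehat P\ell_\pi,\qquad
\widetilde\pi_t\in\arg\min_{\pi\in\Pi_0}\widetilde P\ell_\pi,\qquad A_t:=\mathcal E_t(\widetilde\pi_t).
$$

We consider two choices of $\Pi_0$. Each comes with an entropy function $H$ on $[1,\infty)$ and a factor $\Lambda$ on $(0,1]$.

**Discrete Super Learner.** Here $\Pi_0$ is finite, for example the vertices of $\Pi$ or a grid. Set $H(x)=\log(e|\Pi_0|)$ and $\Lambda(v)=1$.

**Continuous Super Learner.** Here $\Pi_0=\Pi$. Set

$$
H(x)=\min\{x,K\}\big(1+|\log(K/x)|\big),\qquad \Lambda(v)=1+\log_+\!\big(v\min\{K,D^2\}\big).
$$

Thus $\Lambda$ is bounded if either $K$ or $D$ is, and $\Lambda(v)=1$ whenever $Kv\le1$.

### 2.2 Oracle Inequalities

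Assume $H(1)\le N$, and define

$$\omega(v):=\sqrt{vH(1/v)/N},\qquad 0<v\le1 .$$

In both cases $H(x)$ is nondecreasing and $H(x)/x$ is nonincreasing. Hence $\omega$ is nondecreasing and $\omega(u^\beta)/u$ is strictly decreasing. There is therefore a unique $r_\beta\in(0,1]$ with $r_\beta=\omega(r_\beta^\beta)$, and

$$\omega(u^\beta)\le u\le u^\beta\qquad\text{for } r_\beta\le u\le1. \tag{1}$$

For the discrete Super Learner, $r_\beta=(\log(e|\Pi_0|)/N)^{1/(2-\beta)}$. For the continuous one, up to universal constants,

$$
r_\beta\asymp\begin{cases}
\left(\dfrac{K\log(eN^{\beta/2}/K)}{N}\right)^{1/(2-\beta)}, & K\le N^{\beta/2},\\[10pt]
\left(\dfrac{\log(eK/N^{\beta/2})}{N}\right)^{1/2}, & K\ge N^{\beta/2}.
\end{cases} \tag{2}
$$

**Theorem 1 (Excess risk of the online QSL).** *Assume C1–C4 and $H(1)\le N$. There is a universal constant $C$ such that the following hold.*

*(a) Let $u=\min\{1,\max\{\mathbb EA_t,r_\beta\}\}$. For both the discrete and the continuous Super Learner,*

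$$\mathbb E\,\mathcal E_t(\widehat\pi_t)\le\mathbb E\,\mathcal E_t(\widetilde\pi_t)+C\nu\,\Lambda(u^\beta)\,\omega(u^\beta).$$

*(b) Let $\Pi_0=\Pi$. Suppose that, given $X$ and $F_{\tau-1}$, the outcome has density at least $b\in(0,1]$ on the interval spanned by the $K$ predictions. Then, whatever the size of $A_t$,*

$$\mathbb E\,\mathcal E_t(\widehat\pi_t)\le\mathbb E\,\mathcal E_t(\widetilde\pi_t)+Cb^{-1}\Lambda(r_1)\,r_1 .$$

The learner uses none of $\beta,\nu,D,b,\chi$. For $M$ discrete candidates, the remainder is $O(\sqrt{\log(eM)/t})$ under C1 alone. Theorem 1 thus sharpens the bound proved by Susmann and Chambaz under weaker assumptions. It also uses $t|\mathcal J|/\chi$ as the sample size. The two bounds of Ecoto et al. (2021, Corollary 2) use $t$ and $|\mathcal J|/(t^\beta\chi)$, with $\chi$ equal to one plus the maximal degree of a dependency graph.

The next result shows that the remainder for the whole simplex is optimal.

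**Theorem 2 (Minimax lower bound).** *Fix $\alpha\in(0,1)$ and $\beta\in(0,1]$. There are $c>0$ and $\nu\ge1$, depending only on $\alpha$ and $\beta$, with the following property. Let $|\mathcal J|=1$, $\Pi_0=\Pi$, $K\ge4$, $t\ge\max\{4,\log(eK)\}$ and $a\in[0,1]$. There is a library of $K$ fixed functions such that, for every rule $\check\pi$ mapping the data to $\Pi$, some law satisfies C1–C3 with $D=2$, has $A_t\le a$ almost surely, and gives*

$$\mathbb E\,\mathcal E_t(\check\pi)\ge\mathbb E\,\mathcal E_t(\widetilde\pi_t)+c\,\omega\big(\max\{a,r_\beta\}^\beta\big).$$

*If $\beta=1$ and $a=0$, the law also satisfies the condition of Theorem 1(b) with $b=\min\{\alpha,1-\alpha\}/2$.*

Since $\Lambda\le1+\log4$ when $D=2$, this matches both parts of Theorem 1. Taking $a=1$ also covers $\beta=0$.

In the laws we construct, the conditional distribution of $Y$ given $X$ and the past depends only on $X$. It has a quantile of $\infty$-average type $2/\beta$, with $\Gamma$ depending only on $\alpha$ and $\beta$. Imposing these further conditions therefore does not improve the rate.

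## 3 Independent setting

Now let $O_1,\dots,O_n$ be i.i.d. Let $B_n$ be a random split into training and test sets, independent of the data, whose test set always has at least $N$ elements. For each split, train the algorithms on the training set. Let $\widehat P$ be the test-set average and $\widetilde P$ the expectation over a fresh observation, both averaged over $B_n$. These give the usual empirical and oracle cross-validated risks. Define the learner, the oracle and the excess risk from them as before.

**Theorem 3 (Excess risk of the cross-validated QSL).** *Assume C1–C3, without conditioning on the past, and $H(1)\le N$. Then both conclusions of Theorem 1 hold for the cross-validated risks, part (b) under its additional hypotheses.*

For $V$-fold cross-validation one may take $N=\lfloor n/V\rfloor$.

## 4 Discussion

With bounded conditional densities, the online QSL is minimax optimal without any tuning. Formula (2) also shows the effect of dependence. For $\beta=1$ and $K\ge\sqrt t$, it coincides with the rate of Tsybakov (2003) for independent data and squared loss. For small libraries there is an additional logarithm. With four fixed candidates whose convex hull contains the true quantile, independent data allow an excess risk of order $1/t$ (Koltchinskii, 2006). Theorem 2 shows that dependent data can force $\log t/t$.

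The optimality statement has limits. It concerns one location, and its examples have $p=\infty$. When $Ku^\beta$ is large and no density bound is available, Theorem 1 still applies, but we do not claim that the factor $\Lambda$ is optimal. Finally, as in the theorem of Susmann and Chambaz, the selected weights are evaluated over the whole past. The regret of the successive forecasts and the coverage of prediction intervals are separate questions.

## Appendix A. Theoretical Background

Unless stated otherwise, $C$ and $c$ denote positive universal constants that may change from line to line.

### A.1 Online setting

Write $\mathbb G=\widehat P-\widetilde P$. We begin with a maximal inequality for finitely many arrays.

**Lemma 1.** *Assume C4. If $\lambda>0$ and the arrays $g^1,\dots,g^M$ satisfy $\lambda|g^i|\le1$, then*

$$\mathbb E\max_{i\le M}\big\{|\mathbb Gg^i|-\lambda\widetilde P(g^i)^2\big\}\le\frac{\log(2M)}{\lambda N}.$$

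*Proof.* Fix an array and a sign, and put

$$U_{j,\tau}=\pm\lambda\big(g_{j,\tau}-\mathbb E[g_{j,\tau}\mid F_{\tau-1}]\big)-\lambda^2\mathbb E[g_{j,\tau}^2\mid F_{\tau-1}].$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E[e^{U_{j,\tau}}\mid F_{\tau-1}]\le1$. By conditional independence, the same holds for the sum of the $U_{j,\tau}$ over one group. Hölder's inequality across the groups gives

$$\mathbb E\Big[\exp\Big(\chi^{-1}\sum_jU_{j,\tau}\Big)\Bigm| F_{\tau-1}\Big]\le1.$$

Iterating over $\tau$ yields $\mathbb E\exp\{\lambda N(\pm\mathbb Gg-\lambda\widetilde Pg^2)\}\le1$. Sum over the $2M$ choices of array and sign, and apply Jensen's inequality. ∎

Define the random seminorm $\|\pi-\pi'\|_t^2=\widetilde P((\pi-\pi')\cdot Z)^2$. The next lemma is the main step of the upper bound.

**Lemma 2.** *Assume C1, C3 and C4. Let $v\in(0,1]$ satisfy $\omega(v)\le v$, and let $0<\varepsilon\le1/2$. Then*

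$$
W:=\sup_{\pi,\pi'\in\Pi_0}\Big\{|\mathbb G(\ell_\pi-\ell_{\pi'})|-\frac{\varepsilon\omega(v)}{v}\|\pi-\pi'\|_t^2\Big\}
$$

*satisfies $\mathbb EW\le C\Lambda(v)\omega(v)/\varepsilon$.*

*Proof.* Write $\omega=\omega(v)$ and $\lambda_0=\varepsilon\omega/v\le1/2$, so that $H(1/v)/(\lambda_0N)=\omega/\varepsilon$. The loss is $1$-Lipschitz, so $|\ell_\pi-\ell_{\pi'}|\le|(\pi-\pi')\cdot Z|\le2$. For finite $\Pi_0$, the claim follows from Lemma 1.

Let $\Pi_0=\Pi$. Draw indices $k_1,k_2,\dots$ independently from $\pi$, and write $\mathbb E_\pi$ for expectation over these indices alone. Let $\bar Z_m$ be the mean of the coordinates $Z(k_1),\dots,Z(k_m)$, and let $\bar Z'_m$ be the mean of the next $m$. Set

$$\ell_{\pi,m}=\mathbb E_\pi\rho(Y-\bar Z_m).$$

Convexity and the Lipschitz property give

$$0\le\ell_{\pi,m}-\ell_\pi\le m^{-1/2}. \tag{3}$$

The array $\bar Z_m$ depends only on the multiset of indices. The number of such multisets is $\binom{m+K-1}{m}\le e^{2H(m)}$.

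Put $\eta_m=H(m)/N$ and $m_0=\lceil1/v\rceil$. We use the levels $m=m_0,2m_0,4m_0,\dots$, and let $m_1$ be the first with $\eta_{m_1}\ge1$. Since $H(x)/x$ is nonincreasing,

$$\sqrt{\eta_m/m}\le\omega\qquad\text{at every level.} \tag{4}$$

We bound the three parts of the decomposition

$$\ell_\pi=\ell_{\pi,m_0}-\sum_{m<m_1}(\ell_{\pi,m}-\ell_{\pi,2m})-(\ell_{\pi,m_1}-\ell_\pi).$$

*Step 1: the first and last parts.* By (3) and (4), $|\mathbb G(\ell_{\pi,m_1}-\ell_\pi)|\le m_1^{-1/2}\le\omega$.

Draw independent samples of size $m_0$ from $\pi$ and $\pi'$, and let $g$ be the difference of the two resulting losses. Then $|g|\le2$. Averaged over the samples, $g$ has mean $\ell_{\pi,m_0}-\ell_{\pi',m_0}$ and second moment at most $((\pi-\pi')\cdot Z)^2+2v$.

There are at most $e^{4H(m_0)}$ possible arrays $g$, and $H(m_0)\le2H(1/v)$. Apply Lemma 1 to this family, which does not depend on $\pi$ or $\pi'$, and then average over the samples. This gives

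$$
\mathbb E\sup_{\pi,\pi'}\big\{|\mathbb G(\ell_{\pi,m_0}-\ell_{\pi',m_0})|-\lambda_0\|\pi-\pi'\|_t^2\big\}\le2\lambda_0v+\frac{CH(1/v)}{\lambda_0N}\le\frac{C\omega}\varepsilon .
$$

*Step 2: one intermediate level.* We have $\ell_{\pi,m}-\ell_{\pi,2m}=\mathbb E_\pi G$, where

$$G=\tfrac12\rho(Y-\bar Z_m)+\tfrac12\rho(Y-\bar Z'_m)-\rho\big(Y-\tfrac12(\bar Z_m+\bar Z'_m)\big).$$

Let $y=Y-\pi\cdot Z$ and $T=\max\{|\bar Z_m-\pi\cdot Z|,|\bar Z'_m-\pi\cdot Z|\}$. If $T<|y|$, all three residuals have the same sign, and $G=0$ because $\rho$ is linear on each half-line. Hence

$$0\le G\le T\,\mathbf 1\{T\ge|y|\}.$$

The fourth moment bound for means of bounded independent variables gives $\mathbb E_\pi T^4\le C/m^2$. Therefore

$$\mathbb E_\pi G^4\le\frac C{m^2},\qquad \mathbb E_\pi G^2\le C\min\Big\{\frac1m,\frac1{m^2y^2}\Big\}.$$

The minimum integrates over $y\in\mathbb R$ to $4m^{-3/2}$. Since $Z$ is determined by $X$ and the past, C3 yields

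$$\widetilde P\,\mathbb E_\pi G^2\le C\sigma_m^2/m,\qquad\sigma_m^2:=\min\{1,D/\sqrt m\}.$$

For $\lambda>0$, apply Lemma 1 to the at most $e^{4H(m)}$ arrays $\min\{G,1/\lambda\}$ and average over the indices. Truncation changes $G$ by at most $\lambda^3G^4$, so

$$
\mathbb E\sup_\pi|\mathbb G(\ell_{\pi,m}-\ell_{\pi,2m})|\le C\Big(\frac{\lambda\sigma_m^2}m+\frac{\eta_m}\lambda+\frac{\lambda^3}{m^2}\Big).
$$

With $\lambda=\min\{\sqrt{m\eta_m}/\sigma_m,\,(m^2\eta_m)^{1/4}\}$, this is at most

$$C\sqrt{\eta_m/m}\,\big(\sigma_m+\eta_m^{1/4}\big). \tag{5}$$

*Step 3: summing over $m<m_1$.* At these levels $\eta_m<1$.

For $m\ge K$ we have $H(2^im)\le(1+i)H(m)$. By (4), the levels above $K$ thus contribute at most $C\omega\sum_{i\ge0}\sqrt{(1+i)2^{-i}}\le C\omega$.

At the levels $m\le K$, bound the square root in (5) by $\omega$. Here $H(2^{-i}m)\le(1+i)2^{-i}H(m)$, so summing downward from the largest such level gives $\sum\eta_m^{1/4}\le C$. At most $C\Lambda(v)$ levels satisfy $m\le\min\{K,D^2\}$. Above $D^2$, the numbers $\sigma_m=(D^2/m)^{1/4}$ decrease geometrically. Hence $\sum_{m\le K}\sigma_m\le C\Lambda(v)$.

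The sum of (5) is therefore at most $C\Lambda(v)\omega$, which completes the proof. ∎

**Proof of Theorem 1.** Let $\Delta=\mathcal E_t(\widehat\pi_t)-A_t\ge0$. Since $\widehat\pi_t$ minimizes the empirical risk,

$$\Delta\le|\mathbb G(\ell_{\widehat\pi_t}-\ell_{\widetilde\pi_t})|\le W+\frac{\varepsilon\omega(v)}v\|\widehat\pi_t-\widetilde\pi_t\|_t^2. \tag{6}$$

For (a), take $v=u^\beta$ and $\varepsilon=1/(8\nu)$. These are deterministic, and $\omega(v)\le u\le v$ by (1). Assumption C2 and Jensen's inequality give $\widetilde P(\pi\cdot Z-\psi^*(X))^2\le\nu\mathcal E_t(\pi)^\beta$ for all $\pi$. Using $x^\beta\le1+x$,

$$\|\widehat\pi_t-\widetilde\pi_t\|_t^2\le4\nu(A_t+\Delta)^\beta\le4\nu v\Big(1+\frac{A_t+\Delta}u\Big).$$

Substitute this into (6) and use $\omega(v)\le u$ to obtain

$$\Delta\le W+\frac{\omega(v)}2\Big(1+\frac{A_t}u\Big)+\frac\Delta2 .$$

Since $\mathbb EA_t\le2u$, Lemma 2 proves (a).

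For (b), the conditional risk of a prediction is $b$-strongly convex on the interval spanned by the candidates. Since $\widetilde\pi_t$ minimizes the oracle risk over the convex set $\Pi$, it follows that $\Delta\ge\frac b2\|\widehat\pi_t-\widetilde\pi_t\|_t^2$. Take $v=r_1=\omega(r_1)$ and $\varepsilon=b/4$. Then (6) gives $\Delta\le W+\Delta/2$, and Lemma 2 applies. ∎

**Proof of (2).** Put $y=Kr_\beta^\beta$ and $y_0=KN^{-\beta/2}$. The fixed point equation reads

$$Nr_\beta^2=\min\{y,1\}(1+|\log y|).$$

Also $\log y=\log y_0+\frac\beta2\log(Nr_\beta^2)$, and the last term lies between $0$ and $\frac12\log y$. Thus $\log y$ and $\log y_0$ have the same sign and agree within a factor of two. Substituting into the fixed point equation gives (2). ∎

### A.2 Independent setting

**Proof of Theorem 3.** Condition on a split and its training set. The test set is then a single batch of at least $N$ independent observations. Lemma 1 holds with denominator $\lambda N$, and hence so does Lemma 2.

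Averaging over $B_n$ gives (6), with $W$ and the squared seminorm replaced by their averages over splits. The margin inequality survives this averaging by Jensen's inequality, and strong convexity survives by linearity. The rest of the proof of Theorem 1 is unchanged. ∎

### A.3 Lower bound

We first place a cube inside a polytope with few vertices. This is a known fact (Litvak et al., 2005). The short proof below uses the block argument of Montgomery-Smith (1990) and the $\epsilon$-net approach of Naszódi (2019).

**Lemma 3.** *There is a universal $C_1\ge1$ such that, for all integers $m,l\ge1$, some set of at most $me^{C_1l}$ points of $\{-1,1\}^{ml}$ has a convex hull containing $(2\sqrt m)^{-1}[-1,1]^{ml}$.*

*Proof.* Let $\sigma$ be a uniform sign vector, and split $x\in\mathbb R^{ml}$ into $l$ blocks of length $m$. By symmetry and the Paley–Zygmund inequality, each block contributes at least half its Euclidean norm to $x\cdot\sigma$ with probability at least $3/32$. Therefore

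$$\Pr\big(x\cdot\sigma\ge\|x\|_1/(2\sqrt m)\big)\ge11^{-l}.$$

The $\epsilon$-net theorem (Blumer et al., 1989) states that, for a class of VC dimension $V$, some set of at most $C(V/\epsilon)\log(2/\epsilon)$ points meets every member of probability at least $\epsilon$. Apply it to half-spaces, with $V\le ml+1$ and $\epsilon=11^{-l}$. The resulting set has at most $me^{C_1l}$ points. Its support function is at least $\|x\|_1/(2\sqrt m)$, which is the support function of the cube. ∎

The next lemma constructs a signal that has substantial size but leaves the predictive law of the outcomes unchanged.

**Lemma 4.** *There is a universal $c_0>0$ with the following property. Let $K\ge4$, $v\in(0,1]$, $H:=H(1/v)\le t$, $1\le n\le t$ and $0<s\le\sqrt v/4$. Let $(Q_w)_{|w|\le1}$ be laws on $\mathbb R$, affine in $w$, such that*

$$\mathrm{KL}(Q_w,Q_{w'})\le c_0(H/t)(w-w')^2 . \tag{7}$$

*Then there exist a random parameter $\theta$, weights $\pi^0,\pi_\theta^+,\pi_\theta^-\in\Pi$ and variables $(I_i,Z_i,w_i,Y_i)_{i\le n}$ such that, with $\mathcal G_i=\sigma(I_1,\dots,I_i,Y_1,\dots,Y_{i-1})$:*

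1. *$I_i$ is a function of $\theta$, and $Z_i\in[-1,1]^K$ is $\mathcal G_i$-measurable;*
2. *$\pi^0\cdot Z_i=0$ and $\pi_\theta^\pm\cdot Z_i=\pm sw_i$, with $|w_i|\le1$;*
3. *$Y_i$ has law $Q_{w_i}$ given $(\theta,\mathcal G_i)$, and law $Q_0$ given $\mathcal G_i$;*
4. *$\mathbb Ew_i^2\ge1/24$.*

*Proof. Step 1: dimensions.* Put $x=1/v$, $K'=\lfloor K/2\rfloor-1\ge K/5$ and $K''=\max\{1,\lfloor K'e^{-C_1}\rfloor\}$. Define

$$
(m,l,S)=\begin{cases}\big(K'',\ 1,\ 1+\lfloor\log_4(x/K'')\rfloor\big),&x\ge K'',\\[2pt] \big(\lfloor x\rfloor,\ \lfloor C_1^{-1}\log(K'/\lfloor x\rfloor)\rfloor,\ 1\big),&x<K''.\end{cases}
$$

These are positive integers. Since $K''\asymp K$, both cases give

$$m4^{S-1}\le1/v,\qquad mlS\ge cH. \tag{8}$$

Moreover, either $me^{C_1l}\le K'$ or $m=l=1$.

Let $d=ml$. By Lemma 3, there are a matrix $M\in[-1,1]^{d\times K'}$ and a measurable map $y:[0,1]^d\to\mathbb R^{K'}$ with

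$$\|y(\theta)\|_1\le1,\qquad My(\theta)=\theta/(2\sqrt m).$$

Indeed, choose $y$ at the vertices and interpolate multilinearly. When $m=l=1$, take $M=(1,0,\dots,0)$.

*Step 2: the design.* Let $\theta$ be uniform on $[0,1)^d$. Run through stages $k=0,\dots,S-1$, and within each stage through coordinates $j=1,\dots,d$. Spend $n_0=\lceil n/(dS)\rceil$ steps on each pair $(k,j)$, and stop after $n$ steps in total.

At a step $i$ belonging to $(k,j)$, define

$$
I_i=(\lfloor2^k\theta_{j'}\rfloor)_{j'\le d},\qquad \xi_i=2^k\theta_j-\lfloor2^k\theta_j\rfloor,\qquad \mu_i=\mathbb E[\xi_i\mid\mathcal G_i],\qquad w_i=\xi_i-\mu_i,
$$

and draw $Y_i$ from $Q_{w_i}$. Since $\mathbb E[w_i\mid\mathcal G_i]=0$ and $Q_w$ is affine in $w$, property 3 holds.

With $M_j$ denoting the $j$th row of $M$, set

$$\zeta_i=2s\big(2^{k+1}\sqrt m\,M_j,\ -\lfloor2^k\theta_j\rfloor-\mu_i\big)\in\mathbb R^{K'+1}.$$

By (8), $\|\zeta_i\|_\infty\le4s/\sqrt v\le1$. Let $Z_i=(\zeta_i,-\zeta_i)$, with a zero appended if $K$ is odd. This gives property 1.

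The vector $\frac12(y(\theta),1)$ lies in the unit $\ell^1$ ball and has inner product $sw_i$ with $\zeta_i$. Any vector in that ball is represented by a weight in $\Pi$: use its positive and negative parts, and split the unused mass equally between two opposite coordinates. Applying this to $0$ and to $\pm\frac12(y(\theta),1)$ gives property 2.

*Step 3: the size of the signal.* The variable $\xi_i$ is uniform on $[0,1)$ and independent of

$$\mathcal H=\sigma\big(\lfloor2^k\theta_j\rfloor,(\theta_{j'})_{j'\ne j}\big).$$

The messages $I_1,\dots,I_i$ are $\mathcal H$-measurable. Fix $\mathcal H$ and a history of outcomes. Changing $\xi_i$ changes an earlier signal only at steps belonging to $(k',j)$ with $k'\le k$, and there by at most $2^{k'-k}$.

By (7) and the chain rule, the laws of $(Y_1,\dots,Y_{i-1})$ under any two values of $\xi_i$ therefore have divergence at most

$$\frac43\,n_0\,\frac{c_0H}t\le\frac43\,c_0\Big(\frac Ht+\frac H{dS}\Big)\le\frac1{12},$$

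where we used (8) and chose $c_0$ small enough. By convexity and data processing, the mutual information between $\xi_i$ and $\mathcal G_i$ is at most $1/12$. Pinsker's inequality gives $\mathbb E(\mu_i-\frac12)^2\le1/24$. Hence

$$\mathbb Ew_i^2=\tfrac1{12}-\mathbb E(\mu_i-\tfrac12)^2\ge\tfrac1{24}. \qquad∎$$

**Proof of Theorem 2.** In this proof, $c$ may depend on $\alpha$ and $\beta$. Set

$$q=2/\beta,\quad u=\max\{a,r_\beta\},\quad v=u^\beta,\quad H=H(1/v),\quad n=\lfloor t/4\rfloor,\quad\bar\alpha=\min\{\alpha,1-\alpha\}.$$

By (1), $H/t\le v^{q-1}\le1$, and the first inequality is an equality if $a\le r_\beta$. With $c_1=\min\{1/8,\sqrt{c_0}\}$, put

$$s=c_1\sqrt v,\qquad g=\frac{\bar\alpha}2c_1^{q-1}\sqrt{H/t}\ \le\ \frac{\bar\alpha}2s^{q-1}. \tag{9}$$

Again equality holds if $a\le r_\beta$.

*Outcome laws.* Let $0\le f\le\bar\alpha/2$ be a function on $[-\frac12,\frac12]$, and let $|z_0|\le1/4$. Define $Q[f,z_0]$ to have density $f$ on this interval and constant densities on $[-1,-\frac12]$ and $[\frac12,1]$. Choose the two outer masses so that the distribution function $F$ satisfies $F(z_0)=\alpha$.

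Both outer masses are at least $\bar\alpha/2$, and the density is at most $2$. Consider two such laws, or mixtures of them, with the same $f$. If their left masses differ by $g|w-w'|$, their chi-square divergence is at most $4g^2(w-w')^2/\bar\alpha$. This implies (7).

The laws used below will satisfy

$$|F(z_0\pm y)-\alpha|\ge cy^{q-1},\qquad0\le y\le1/4, \tag{10}$$

which is the type-$q$ condition. A prediction $z\in[-1,1]$ then has excess risk

$$\int_{z_0}^z(F(y)-\alpha)\,dy\ge c|z-z_0|^q. \tag{11}$$

Since $q\ge2$, Jensen's inequality gives C2 with $\beta=2/q$ and $\nu$ depending only on $\alpha$ and $\beta$.

*Covariates and library.* Each covariate consists of the time $\tau$, a message, a vector in $[-1,1]^K$, and a fresh label $U_\tau$ uniform on $[0,1)$. The $k$th candidate returns the $k$th coordinate of the vector.

At an *idle* time, the vector is zero and the outcome is independently uniform on $[-\alpha,1-\alpha]$. This law satisfies (10) with $z_0=0$, so idle times contribute no excess risk.

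We use the design of Lemma 4, for a family $Q_w$ specified below. For $i\le n$, time $2i-1$ is idle and carries the message $I_i$, while time $2i$ carries the vector $Z_i$ and the outcome $Y_i$. Thus $Z_i$ is determined by the observations before time $2i$. Unless specified otherwise, all other times are idle and all other messages are empty.

*Case 1: $a\le r_\beta$.* Take

$$f(y)=\frac{\bar\alpha}2\max\{|y|,s\}^{q-2},\qquad Q_w=Q[f,sw].$$

Since $f$ is constant on $[-s,s]$, this family is affine in $w$. By (9), its left mass has slope $-g$, so Lemma 4 applies. The bound $f(y)\ge\frac{\bar\alpha}2(|y-sw|/2)^{q-2}$ gives (10). When $\beta=1$, the density of $Q_w$ is at least $\bar\alpha/2$ throughout $[-1,1]$.

Let $P_\theta$ be the law of the data given $\theta$, and let $\bar P$ be its mixture over $\theta$. Under $P_\theta$, the weight $\pi_\theta^+$ gives the true quantile at every time. Under $\bar P$, property 3 of Lemma 4 shows that $\pi^0$ does. Hence all these laws are admissible and have $A_t=0$.

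By (11), the remainder under $\bar P$ plus the average remainder under $P_\theta$ is at least

$$
\frac ct\,\mathbb E\sum_{i\le n}\big(|\check\pi\cdot Z_i|^q+|\check\pi\cdot Z_i-sw_i|^q\big)\ge\frac{cs^q}t\sum_{i\le n}\mathbb E|w_i|^q\ge cv^{q/2}=c\,\omega(v).
$$

The expectations are under the joint law of $\theta$ and the data. At least one of the laws therefore has the required remainder.

*Case 2: $a>r_\beta$.* Take

$$f(y)=\frac{\bar\alpha}2|y|^{q-2}\mathbf 1\{|y|\ge s\},\qquad Q^\pm=Q[f,\pm2s].$$

We check (10) for $Q^+$; the other case is symmetric. The bound to the right of $2s$ is immediate. For $y\le8s$, the interval $(2s-y,2s)$ has mass at least $\frac{\bar\alpha}2s^{q-2}\min\{y,s\}\ge cy^{q-1}$. For $8s\le y\le1/4$, it contains $(-3y/4,-y/2)$, whose mass is at least $cy^{q-1}$.

Let $\delta=\int_0^{2s}f$. By (9), $g\le\delta\le(2s)^{q-1}$. Define

$$Q_w=\frac{1+gw/\delta}2\,Q^++\frac{1-gw/\delta}2\,Q^-.$$

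This family is affine, and its left mass has slope $-g$, so Lemma 4 applies. Its distribution function equals $\alpha-gw$ on $[-s,s]$. Consequently $\Phi_w(z):=\mathbb E_{Q_w}[\rho(Y-z)-\rho(Y)]$ is affine in $w$ and satisfies

$$\Phi_0\ge0,\qquad\Phi_w(z)=-gwz\quad\text{for }|z|\le s. \tag{12}$$

To satisfy the margin condition, we let the covariate determine which of $Q^\pm$ is used, in a way that the rule cannot learn. Fix shifts $V=(V_\tau)\in[0,1)^t$. An outcome *with parameter $w$* at time $\tau$ is drawn from $Q^+$ if

$$(U_\tau+V_\tau)\bmod1<(1+gw/\delta)/2,$$

and from $Q^-$ otherwise. For fixed $V$, and $w$ determined by the past, its law given the past is $Q_w$. After averaging over independent uniform shifts, its law is $Q_w$ even given $U_\tau$.

Define $P_{\theta,V}$ as follows. The outcome at time $2i$ has parameter $w_i$. Time $2n+1$ is idle and carries the message $\theta$. For $i\le n$, time $2n+1+i$ repeats the vector $Z_i$, with a new outcome of parameter $-w_i/2$. Let $\bar P$ be the mixture of these laws over $\theta$ and uniform $V$.

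Define a second family $P'_V$. Its covariates follow the same conditional laws given the past as under $\bar P$. Its outcomes have parameter $0$ at time $2i$ and parameter $-w_i/2$ at time $2n+1+i$, where $w_i$ is computed from the revealed $\theta$. By property 3 of Lemma 4, the mixture of $P'_V$ over $V$ is also $\bar P$.

Both families satisfy C1–C3. The weight $\pi^0$ has excess risk at most $2s\delta\le(2s)^q\le u=a$ at every time, so $A_t\le a$.

Since $\Phi_w$ is affine in $w$, the quantity $t\widetilde P(\ell_\pi-\ell_{\pi^0})$ equals

$$
2\sum_{i\le n}\Phi_{w_i/4}(\pi\cdot Z_i)\ \text{ under }P_{\theta,V},\qquad
2\sum_{i\le n}\Phi_{-w_i/4}(\pi\cdot Z_i)\ \text{ under }P'_V .
$$

Both expressions are functions of $\pi$ and the data alone. At $\pi=\check\pi$, their sum is $4\sum_i\Phi_0(\check\pi\cdot Z_i)\ge0$. By (12), the first expression at $\pi_\theta^+$ and the second at $\pi_\theta^-$ both equal $-\frac12gs\sum_iw_i^2$.

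The two families have the same mixture, so their average remainders add up to at least

$$\frac{gs}t\sum_{i\le n}\mathbb Ew_i^2\ge c\sqrt{vH/t}=c\,\omega(v).$$

Some member of one family therefore has the required remainder. ∎
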